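\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\q}{\mathbf q}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\n}{\mathbf n}
\newcommand{\W}{\mathbf W}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\brho}{\bm\varrho}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\av}{\operatorname{av}}

\begin{document}
\title{Size-independent gains for high-order sliding-mode consensus on strongly expanding networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
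The gains of the exact dynamic consensus protocols EDCHO and REDCHO are designed for one graph at a time. We ask whether a single set of gains can serve networks of unbounded size, when the bound on each local signal does not shrink as agents are added. For fixed undirected networks of bounded weighted degree, we show that it can at every differentiation order, provided that the Cheeger constant is bounded below and the weights are $O(1/N)$ up to a matrix of sufficiently small spectral norm. This covers random regular graphs of large constant degree. The mean-square error under bounded noise is then also bounded independently of the size. At orders one and two, without noise, the Cheeger bound alone suffices. Hence, at these orders, a bounded-degree family of graphs admits common gains if and only if it is an expander family. The same equivalence holds at every order if a bounded number of communication hops is allowed. The threshold obtained for the discontinuous gain is sharp. The other gains depend on one parameter, whose threshold is shown to be independent of the size but is not computed.
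\end{abstract}

\begin{IEEEkeywords}
High-order sliding modes, dynamic average consensus, scalability, expander graphs, homogeneity, Lyapunov methods.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{evant's} robust exact differentiator \cite{levant} has to be tuned only once for each order $m$, since the signal bound enters through a scaling. Lyapunov functions \cite{cruz} and closed-form conditions \cite{seeber} are available for that tuning. The protocols EDCHO \cite{edcho} and REDCHO \cite{redcho} carry the differentiator over to a network, where $N$ agents track the average of their signals together with $m$ of its derivatives. Here the tuning has to be repeated for each graph. In \cite{edcho}, one gain is increased until it suits the topology at hand. The abstract homogeneous chains of Aldana-L\'opez \cite{ahc} give global finite-time stability of both protocols and characterize sufficient gains through nonconvex programs whose dimension is proportional to $N$. That design also asks the discontinuous gain to exceed $\sqrt{N/\lambda_2}$ times the bound on an individual signal, where $\lambda_2$ is the algebraic connectivity.

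It is natural to ask whether the gains really have to grow with the network. For linear high-order consensus the answer is known. The Laplacian diagonalizes the dynamics, fixed gains fail for three or more integrators when $\lambda_2\to0$, and expander families escape this fragility \cite{tegling,tegling2}. For first-order sign couplings, the required gain is governed by the cuts of the graph \cite{coraggio,li}. We know of no corresponding result for EDCHO or REDCHO at higher order, even on complete graphs.

These protocols cannot be diagonalized, and the Lyapunov function of \cite{ahc} meets a specific obstacle when $N$ grows. It consists of one Fenchel--Young gap for each level of the chain, and different levels measure the error in different $\ell^p$ norms. These norms are not equivalent uniformly in $N$. A few agents with very large errors can dominate one gap while being almost invisible to the next. Since the homogeneity degree is negative, the same agents are also the slowest.

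We therefore split the agents at a moving threshold. Agents above it are few. If the weights are spread out, they interact mostly with agents below it and behave like scalar differentiators with small measurement noise. Controlling them bounds a higher moment of the error, and under that bound the gaps of \cite{ahc} can be estimated uniformly in $N$. For fixed undirected networks whose weighted degrees are at most one, this leads to the following contributions.

\begin{enumerate}
\item At every order, one set of gains gives global finite-time stability on all networks that have Cheeger constant at least $\phi$ and sufficiently spread weights (Theorem~\ref{thm:main}). The mean-square error under bounded noise has a bound independent of $N$. Without noise, REDCHO removes any uniformly bounded initial disagreement in time $O(\log N)$.
\item For $m\le2$ and without noise, the condition on the weights can be dropped (Theorem~\ref{thm:low}). In both theorems the normalized discontinuous gain can be any number above $1/\phi$, which is sharp (Proposition~\ref{prop:nec}).
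\item Among bounded-degree families, those admitting common gains are exactly the expander families. This holds for the usual one-hop protocol when $m\le2$, and with a bounded number of hops for every $m$ (Corollary~\ref{cor:iff}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Write $\sg{a}{r}:=|a|^r\operatorname{sign}(a)$ and $a_+:=\max\{a,0\}$. Scalar operations act componentwise on vectors, and $\operatorname{sign}(0)=[-1,1]$ in differential inclusions. Inner products and norms on $\R^N$ are normalized:
\[
\langle\f\rangle:=\frac1N\sum_{i=1}^Nf_i,\quad
\langle\f,\g\rangle:=\langle\f\g\rangle,\quad
\|\f\|_p:=\langle|\f|^p\rangle^{1/p}.
\]
Thus $\|\f\|_p$ is nondecreasing in $p$. Let $\X:=\{\f\in\R^N:\langle\f\rangle=0\}$.

\subsection{Networks}
A \emph{coupling} on $N\ge2$ agents is a symmetric nonnegative matrix $\W=[w_{ij}]$ with zero diagonal and degrees $\theta_i:=\sum_jw_{ij}\le1$. This normalization prevents growing gains from being hidden in the weights. The Cheeger constant of $\W$ is
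\[
\phi(\W):=\min_{0<|I|\le N/2}\frac1{|I|}\sum_{i\in I,\,j\notin I}w_{ij}.
\]
In particular, $\theta_i\ge\phi(\W)$. For an array $F=(F_{ij})$, set
\[
\langle F\rangle_{\W}:=\frac1{2N}\sum_{i,j}w_{ij}F_{ij},\qquad
\|F\|_{p,\W}:=\langle|F|^p\rangle_{\W}^{1/p},
\]
and let $D\f$ denote the array $(f_i-f_j)$.

\begin{definition}[Spread coupling]
A coupling is $(B,\varepsilon)$-\emph{spread} if there is a matrix $\mathbf E=[e_{ij}]$ of spectral norm at most $\varepsilon$ such that $w_{ij}\le B/N+e_{ij}$ for all $i,j$.
\end{definition}

\subsection{Homogeneity}
Fix $m\ge1$, and let $h:=1/(m+1)$ and $r_\mu:=1-\mu h$. The dilation $\delta(\x;\lambda)$ multiplies the block $\x_\mu$ of $\x=(\x_0,\ldots,\x_m)\in\X^{m+1}$ by $\lambda^{r_\mu}$. The size of the state of agent $i$ is
\[
\varrho_i(\x):=\sum_{\mu=0}^m|x_{\mu,i}|^{1/r_\mu},
\]
which has degree one under this dilation. We write $\brho:=(\varrho_i)_i$.

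\subsection{Convex analysis}
On $\X$, define $U_{-1}(\f):=\frac12\|\f\|_2^2$ and
\[
U_\mu(\f):=\frac{\langle|D\f|^{1+r_{\mu+1}}\rangle_{\W}}{1+r_{\mu+1}},\qquad\mu=0,\ldots,m-1.
\]
Gradients and conjugates refer to $\langle\cdot,\cdot\rangle$. Hence, for $\mu\ge0$,
\[
[\nabla U_\mu(\f)]_i=\sum_jw_{ij}\sg{f_i-f_j}{r_{\mu+1}},
\]
a formula that we use for all $\f\in\R^N$. If $\phi(\W)>0$, each $U=U_\mu$ is differentiable, strictly convex and superlinear on $\X$. Its conjugate $U^*$ is then continuously differentiable, with $\nabla U^*=(\nabla U)^{-1}$ \cite[Section~26]{rock}. The Fenchel--Young gap is
\[
F_U(\f,\g):=U(\f)+U^*(\g)-\langle\f,\g\rangle\ge0.
\]
Finally, $\mathcal S(\f)\subset\X$ is the set of vectors with components $\sum_jw_{ij}s_{ij}$, where $s_{ij}=-s_{ji}\in\operatorname{sign}(f_i-f_j)$.

\section{Size-independent gains}

Agent $i$ has a signal $z_i(t)$ and states $\eta_{0,i},\ldots,\eta_{m,i}$. It shares the $i$-th component of $\hat{\mathbf z}:=\mathbf z-\bm\eta_0+\n$, where $\n(t)$ is a measurable noise. With weights $\W$, the protocol studied in \cite{ahc} reads
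\[
\begin{aligned}
\dot{\bm\eta}_\mu&=k_\mu L^{1-r_{\mu+1}}\nabla U_\mu(\hat{\mathbf z})+\bm\eta_{\mu+1}-\gamma r_\mu\bm\eta_\mu,\quad\mu<m,\\
\dot{\bm\eta}_m&\in k_mL\,\mathcal S(\hat{\mathbf z})-\gamma r_m\bm\eta_m .
\end{aligned}
\]
It is EDCHO for $\gamma=0$ and REDCHO for $\gamma>0$. Define $\mathbf z_0:=\mathbf z$ and $\mathbf z_{\mu+1}:=\dot{\mathbf z}_\mu+\gamma r_\mu\mathbf z_\mu$. Let $\q_\mu$ and $\mathbf v$ be the orthogonal projections onto $\X$ of $\mathbf z_\mu-\bm\eta_\mu$ and $\mathbf z_{m+1}$, respectively.

\begin{assumption}\label{ass}
$|v_i(t)|\le L$ for every $i$ and every $t\ge0$.
\end{assumption}

The corresponding assumption in \cite{ahc} is $|v_i(t)|\le L/\sqrt N$. With $\mathcal D:=\{\mathbf d\in\X:\|\mathbf d\|_\infty\le1\}$, the disagreement satisfies
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\q_\mu&=-k_\mu L^{1-r_{\mu+1}}\nabla U_\mu(\q_0+\n)+\q_{\mu+1}-\gamma r_\mu\q_\mu,\\
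\dot\q_m&\in-L\left(k_m\mathcal S(\q_0+\n)-\mathcal D\right)-\gamma r_m\q_m,
\end{aligned}
\end{equation}
where $\mu=0,\ldots,m-1$. For $\n=\mathbf0$, this is an abstract homogeneous chain. Its convergence implies that the outputs of the protocol track the average signal and its first $m$ derivatives, provided that $\gamma>0$ or that each $\bm\eta_\mu(0)$ has zero sum \cite{edcho,redcho,ahc}.

Solutions are absolutely continuous functions that satisfy \eqref{eq:sys} almost everywhere. They extend to all $t\ge0$ when $\n$ is bounded, because the right-hand side grows at most linearly. Global finite-time stability means Lyapunov stability together with finite-time convergence of every solution.

We use the gains
\begin{equation}\label{eq:gains}
k_\mu=k_m^{(\mu+1)h}\,\Lambda^{(\mu+1)(m-\mu)/2},\qquad\mu=0,\ldots,m,
\end{equation}
which are determined by $k_m$ and a parameter $\Lambda\ge1$. To state settling times, let $R:=\max_i\varrho_i(\q(0)/L)$ and
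\[
T_0(s):=s,\qquad T_\gamma(s):=\frac{\ln(1+\gamma hs)}{\gamma h}\quad(\gamma>0).
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$, $\phi\in(0,1]$, $B\ge1$ and $k_m>1/\phi$. There exist $\Lambda_0\ge1$ and $\varepsilon_0>0$, depending only on these four numbers, with the following property. Use the gains \eqref{eq:gains} with $\Lambda\ge\Lambda_0$. Let $\W$ be a $(B,\varepsilon)$-spread coupling on any number of agents, with $\phi(\W)\ge\phi$ and $\varepsilon\le\varepsilon_0\Lambda^{-2m}$. Let $L>0$, $\gamma\ge0$, and $\|\n(t)\|_\infty\le\bar n$ for all $t$. Then the following statements hold, with $C_\Lambda$ depending only on $m,\phi,B,k_m,\Lambda$.
\begin{enumerate}
\item If $\bar n=0$, the origin of \eqref{eq:sys} is globally finite-time stable, with settling time at most $T_\gamma(C_\Lambda N^{h/4}R^h)$.
\item For every solution and every $\mu=0,\ldots,m$,
\[
\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|\q_\mu\|_2^2\,\mathrm dt\Big)^{1/2}\le C_\Lambda L^{1-r_\mu}\bar n^{r_\mu}.
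\]
\item If $\varepsilon=0$, then $\|\q_\mu(t)\|_\infty\le C_\Lambda L^{1-r_\mu}\bar n^{r_\mu}$ for every $\mu$ and every $t\ge C_\Lambda R^h$.
\end{enumerate}
\end{theorem}

The noise exponents are those of the scalar differentiator \cite{levant}. At low orders, the weights need not be spread.

\begin{theorem}\label{thm:low}
Let $m\in\{1,2\}$, $\phi\in(0,1]$ and $k_m>1/\phi$. There exists $\Lambda_0\ge1$, depending only on these numbers, with the following property. For $\Lambda\ge\Lambda_0$, the gains \eqref{eq:gains} make the origin of \eqref{eq:sys} with $\n=\mathbf0$ globally finite-time stable, for every coupling with $\phi(\W)\ge\phi$, every $L>0$ and every $\gamma\ge0$. The settling time is at most $T_\gamma(C_\Lambda N^{1/(m+2)}R^h)$, where $C_\Lambda$ depends only on $m,\phi,k_m,\Lambda$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. Their condition on $k_m$ cannot be relaxed, by the cut argument familiar from first-order sign protocols \cite{coraggio,li}.

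\begin{proposition}\label{prop:nec}
If the origin of \eqref{eq:sys} with $\n=\mathbf0$ is globally finite-time stable for some positive gains, then $k_m\phi(\W)>1$.
\end{proposition}

\begin{IEEEproof}
Let $I$ attain $\phi(\W)$. Take the disturbance $\mathbf d\in\mathcal D$ that equals $1$ on $I$ and $-|I|/(N-|I|)$ elsewhere. Edges inside $I$ cancel in the derivative of $Q:=\sum_{i\in I}q_{m,i}$, so
$\dot Q\ge L|I|(1-k_m\phi(\W))-\gamma hQ$.
If $k_m\phi(\W)\le1$ and $Q(0)>0$, then $Q$ never vanishes.
\end{IEEEproof}

\section{Applications}

We apply the theorems to three classes of simple connected graphs. The proofs are in Appendix~\ref{app:cor}.

\subsection{Sparse regular graphs}

\begin{corollary}\label{cor:reg}
For every $m\ge1$ there exist gains $k_0,\ldots,k_m$ and a number $\Delta_0$ with the following property. Consider any $\Delta$-regular graph, $\Delta\ge\Delta_0$, whose adjacency matrix has spectral norm at most $3\sqrt\Delta$ on $\X$, and give its edges the weight $1/\Delta$. Then items 1 and 2 of Theorem~\ref{thm:main} hold, with a constant depending only on $m$.
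\end{corollary}

For fixed $\Delta\ge3$, a uniformly random $\Delta$-regular graph satisfies this spectral bound with probability tending to one as $N\to\infty$ \cite{friedman}.

\begin{remark}
Exact tracking of any order is thus possible in arbitrarily large networks with a fixed number of neighbors, fixed gains and a fixed signal bound per agent. The discontinuous input of each agent is at most $k_mL$. On the same graphs, the sufficient condition in \cite{ahc} requires an amplitude of order at least $\sqrt N L$.
\end{remark}

\subsection{Dense graphs}

\begin{corollary}\label{cor:dense}
For every $m\ge1$ and $a\in(0,1]$ there exist gains such that all three items of Theorem~\ref{thm:main} hold on every graph with algebraic connectivity $\lambda_2\ge aN$ and edge weights $1/N$. In particular, the settling time and the ultimate error of every agent have bounds independent of $N$.
\end{corollary}

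\subsection{Bounded-degree families}

Let $e(I)$ be the number of edges leaving a set $I$ of nodes. A family of graphs is an \emph{expander family} if there is $\iota>0$ such that $e(I)\ge\iota|I|$ in every member, whenever $|I|\le N/2$. An \emph{$\ell$-hop coupling} of a graph is a coupling with $w_{ij}=0$ for nodes at distance greater than $\ell$. A family of couplings \emph{admits common gains} if some $k_0,\ldots,k_m>0$ make the origin of \eqref{eq:sys}, with $\n=\mathbf0$, globally finite-time stable for all its members.

\begin{corollary}\label{cor:iff}
Fix $m\ge1$, $L>0$, $\gamma\ge0$, and a family of connected graphs with degrees at most $\Delta$. The following are equivalent.
\begin{enumerate}
\item The family is an expander family.
\item For some $\ell\ge1$, its members have $\ell$-hop couplings that admit common gains.
\end{enumerate}
If $m\le2$, these are also equivalent to the existence of common gains for the one-hop couplings with edge weights $1/\Delta$.
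\end{corollary}

\section{Proof of the main results}\label{sec:proof}

After a normalization, we construct two functions of degree one. The first follows a single agent, and the second follows the network under a moment bound. Joining them proves Theorem~\ref{thm:main}. Theorem~\ref{thm:low} uses a separate energy argument. The graph inequalities that we need are collected in Appendix~\ref{app:aux}.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m,\phi,k_m$ and, for Theorem~\ref{thm:main}, on $B$. A subscript $\Lambda$ indicates additional dependence on $\Lambda$.

\subsection{Normalization}

We use the coordinates of \cite[Lemma~1]{ahc}. Set $\kappa:=k_m\Lambda^{-m(m+1)/2}$, $k_{-1}:=1$, and
\[
\x_\mu:=\frac{\q_\mu}{k_{\mu-1}\kappa^{r_\mu}L},\quad
\tilde\n:=\frac{\n-\langle\n\rangle\mathbf1}{\kappa L},\quad
\y:=\x_0+\tilde\n .
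\]
By \eqref{eq:gains}, $\kappa^{-h}k_\mu/k_{\mu-1}=\Lambda^{m-\mu}$. Hence \eqref{eq:sys} becomes
\begin{equation}\label{eq:norm}
\begin{aligned}
\dot\x_\mu&=-\Lambda^{m-\mu}\left(\nabla U_\mu(\y)-\x_{\mu+1}\right)-\gamma r_\mu\x_\mu,\quad\mu<m,\\
\dot\x_m&=-\bm\chi-\gamma r_m\x_m,\qquad\bm\chi\in\mathcal S(\y)-\mathcal D/k_m.
\end{aligned}
\end{equation}
From now on, $\brho=\brho(\x)$.

\begin{lemma}\label{lem:settle}
Let $\n=\mathbf0$ and $a\ge1+h$. Let $V$ be continuous, with $c\|\brho\|_a^a\le V(\x)\le C_\Lambda\|\brho\|_a^a$. Suppose that the solutions of \eqref{eq:norm} with $\gamma=0$ satisfy
\[
V(\x(t_2))-V(\x(t_1))\le-c\int_{t_1}^{t_2}\|\brho\|_{a-h}^{a-h}\,\mathrm dt
\]
on every interval where $\x\ne\mathbf0$. Then, for every $\gamma\ge0$, the origin of \eqref{eq:sys} is globally finite-time stable, with settling time at most $T_\gamma(C_\Lambda N^{h/a}R^h)$.
\end{lemma}

\begin{IEEEproof}
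We have $\|\brho\|_a^a\le\|\brho\|_\infty^h\|\brho\|_{a-h}^{a-h}$ and $\|\brho\|_\infty\le N^{1/a}\|\brho\|_a$. For $\gamma=0$, the upper right Dini derivative of $V^{h/a}$ is therefore at most $-c_\Lambda N^{-h/a}$ while $\x\ne\mathbf0$. Since $V(\x(0))\le C_\Lambda R^a$, the claim follows. For $\gamma>0$, we use the time change of \cite{ahc}. Direct differentiation shows that $\delta(\x(t);e^{\gamma t})$ solves the undamped system in the time $(e^{\gamma ht}-1)/(\gamma h)$, whose inverse function is $T_\gamma$.
\end{IEEEproof}

The next two lemmas bound, at almost every time $t_0$, the derivative of a nonnegative function of degree one. Two reductions apply to both. First, the curve $\delta(\x(t);e^{\gamma(t-t_0)})$ passes through $\x(t_0)$ with the undamped velocity. Thus damping only adds $-\gamma$ times the function to its derivative, and we may take $\gamma=0$. Second, replacing $(\x,\tilde\n)$ by $(\delta(\x;\lambda),\lambda\tilde\n)$ multiplies the undamped derivative by $\lambda^{1-h}$, so we may work at unit scale. We also use that the derivative of a finite maximum equals, almost everywhere, the derivative of a term attaining it.

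\subsection{A gauge for one agent}

Fix an agent $i$, and let $\av_j$ denote the average over $j$ with weights $w_{ij}/\theta_i$. Set $\zeta_0:=x_{0,i}$ and $\zeta_\mu:=x_{\mu,i}/\theta_i$ for $\mu\ge1$. With $u_\mu:=\sg{\zeta_\mu}{1/r_\mu}$ and $u_{m+1}:=0$, define
\[
\pi_\mu:=\sg{u_\mu}{r_\mu}-\sg{u_{\mu+1}}{r_\mu},\quad
\psi_i:=\max_{0\le\mu\le m}\Big(\frac{|\pi_\mu|}{\alpha_\mu}\Big)^{1/r_\mu}.
\]
The function $\psi_i$ is a variant of Seeber's Lyapunov function for the scalar differentiator \cite{seeber}. Each $\pi_\mu$ is continuously differentiable in $\x$, and $\psi_i$ is locally Lipschitz and has degree one. The noise and the other agents act on agent $i$ through
\[
\nu_i:=|\tilde n_i|+\av_j|y_j|.
\]

\begin{lemma}\label{lem:agent}
There exist $\alpha_0,\ldots,\alpha_m,\alpha>0$ and $\Lambda_1\ge1$, depending only on $m,\phi,k_m$, such that $c\varrho_i\le\psi_i\le C\varrho_i$ and, for $\Lambda\ge\Lambda_1$,
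\begin{equation}\label{eq:agent}
\dot\psi_i\le-c\psi_i^{1-h}+C\Lambda^m\psi_i^{-h}(\nu_i-\alpha\psi_i)_+
\end{equation}
at almost every time at which $\psi_i>0$.
\end{lemma}

\begin{IEEEproof}
Take $0<\alpha_{-1}\le\alpha_0\le\cdots\le\alpha_m=1$. Until these numbers are chosen, the constants do not depend on them. Let $\gamma=0$ and $\psi_i=1$. Then $|\pi_\mu|\le\alpha_\mu\le1$, and backward induction gives $|u_\mu|\le C$. Consequently,
\begin{equation}\label{eq:pi}
c|u_\mu-u_{\mu+1}|\le|\pi_\mu|\le2|u_\mu-u_{\mu+1}|^{r_\mu}.
\end{equation}
With $\vartheta_0:=\theta_i\in[\phi,1]$ and $\vartheta_\mu:=1$ otherwise, the dynamics are
\[
\begin{aligned}
\dot\zeta_\mu&=-\vartheta_\mu\Lambda^{m-\mu}\big(\av_j\sg{y_i-y_j}{r_{\mu+1}}-\sg{u_{\mu+1}}{r_{\mu+1}}\big),\\
\dot\zeta_m&=-\av_js_{ij}+d_i/(k_m\theta_i),
\end{aligned}
\]
where $\mu<m$. In particular,
\begin{equation}\label{eq:speed}
|\dot\zeta_\mu|\le C\Lambda^{m-\mu}(1+\nu_i),\qquad\mu=0,\ldots,m.
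\end{equation}

Suppose first that $\nu_i\le\alpha_{-1}$, and let $\mu$ satisfy $|\pi_\mu|=\alpha_\mu$. By \eqref{eq:pi},
\[
\omega:=\av_j|y_i-y_j-u_\mu|\le\nu_i+|u_0-u_\mu|\le C\alpha_{\mu-1}.
\]
Let $\mu<m$. By Jensen's inequality, $\av_j\sg{y_i-y_j}{r_{\mu+1}}$ differs from $\sg{u_\mu}{r_{\mu+1}}$ by at most $2\omega^{r_{\mu+1}}$. The difference $\sg{u_\mu}{r_{\mu+1}}-\sg{u_{\mu+1}}{r_{\mu+1}}$ has the sign of $\pi_\mu$, and its modulus is at least $c|u_\mu-u_{\mu+1}|\ge c\alpha_\mu^{m+1}$. Moreover, $|\dot\pi_\mu-\dot\zeta_\mu|\le C|\dot\zeta_{\mu+1}|\le C\Lambda^{m-\mu-1}$. Hence
\begin{equation}\label{eq:face}
\Lambda^{\mu-m}\frac{\mathrm d}{\mathrm dt}|\pi_\mu|\le-c\alpha_\mu^{m+1}+C\alpha_{\mu-1}^h+C/\Lambda .
\end{equation}
If $\mu=m$, then $|u_m|=1$. By Markov's inequality, $s_{ij}=\operatorname{sign}(u_m)$ outside a set of neighbors of relative weight at most $\omega$. Thus $\frac{\mathrm d}{\mathrm dt}|\pi_m|\le-1+2\omega+1/(k_m\phi)$, and \eqref{eq:face} holds again because $k_m\phi>1$.

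Choose $\alpha_{m-1},\ldots,\alpha_{-1}$ in this order, and then $\Lambda_1$, so that each positive term in \eqref{eq:face} is at most $c\alpha_\mu^{m+1}/3$. This gives $\dot\psi_i\le-c$ when $\nu_i\le\alpha_{-1}$. Set $\alpha:=\alpha_{-1}/2$. If $\nu_i>2\alpha$, then $1+\nu_i\le C(\nu_i-\alpha)$, and \eqref{eq:agent} follows from \eqref{eq:speed}. Finally, $\psi_i=1$ implies $c\le\max_\mu|u_\mu|\le C$, which gives the comparison with $\varrho_i$.
\end{IEEEproof}

\subsection{A gauge for the network}

Let $\bpsi:=(\psi_i)_i$. For $\mu=0,\ldots,m$, define $\bxi_\mu:=\nabla U_{\mu-1}^*(\x_\mu)$, so that $\bxi_0=\x_0$. With $\bxi_{m+1}:=\mathbf0$, set
\[
V_\mu:=F_{U_{\mu-1}}(\bxi_{\mu+1},\x_\mu),\qquad
\Psi:=\max_{0\le\mu\le m}\Big(\frac{V_\mu}{\beta_\mu}\Big)^{\frac1{1+r_\mu}}.
\]
For $\mu\ge1$, these are the gaps of \cite{ahc}. The function $\Psi$ has degree one. By Proposition~\ref{prop:ineq}, item~\ref{it:inv}, the maps $\bxi_\mu$ are locally Lipschitz, and so is $\Psi$ where it is positive.

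\begin{lemma}\label{lem:net}
There exist $\beta_0,\ldots,\beta_m>0$, $\beta\in(0,\alpha/4]$ and $\Lambda_2\ge1$, depending only on $m,\phi,B,k_m$, such that $\Psi\le C\|\bpsi\|_3$ and the following hold whenever $\lambda>0$, $\|\bpsi\|_3\le2\lambda$ and $\Psi\le\lambda$.
\begin{enumerate}
\item $B\|\x_0\|_1\le\alpha\phi\lambda/2$.
\item If $\Lambda\ge\Lambda_2$, then $\dot\Psi\le-c\Psi^{1-h}$ at almost every time at which also $\Psi=\lambda$ and $\|\tilde\n\|_\infty\le\beta\lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $0<\beta_{-1}\le\beta_0\le\cdots\le\beta_m\le1$ and $\beta:=\beta_{-1}$. Until these numbers are chosen, the constants do not depend on them. Let $\gamma=0$ and $\lambda=1$. Item numbers in this proof refer to Proposition~\ref{prop:ineq}.

The moment bound $\|\bpsi\|_3\le2$ gives $\|\x_\mu\|_{3/r_\mu}\le C$, so $\|\bxi_\mu\|_3\le C$ by item~\ref{it:inv}. Let $\mathbf e_\mu:=\bxi_\mu-\bxi_{\mu+1}$. From $\|\f\|_2\le\|\f\|_1^{1/4}\|\f\|_3^{3/4}$ we get $\|\mathbf e_\mu\|_1\ge c\|\mathbf e_\mu\|_2^4$. Items~\ref{it:hol} and~\ref{it:gap} then yield
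\begin{equation}\label{eq:gap}
c\|\mathbf e_\mu\|_2^8\le V_\mu\le C\|\mathbf e_\mu\|_2\le C.
\end{equation}
Now use $V_\mu\le\beta_\mu$. Summing the $\mathbf e_\mu$ gives $\|\x_0\|_1\le C\beta_m^{1/8}$. If $\|\tilde\n\|_\infty\le\beta_{-1}$, it also gives
\begin{equation}\label{eq:close}
\|\y-\bxi_\mu\|_2\le C\beta_{\mu-1}^{1/8},\qquad\mu=0,\ldots,m.
\end{equation}
In that case, \eqref{eq:norm} and item~\ref{it:hol} show that $\|\dot\x_\mu\|_{3/r_\mu}\le C\Lambda^{m-\mu}$. Applying item~\ref{it:inv} to difference quotients, we obtain $\|\dot\bxi_\mu\|_3\le C\Lambda^{m-\mu}$.

Let $\mu$ satisfy $V_\mu=\beta_\mu$. Then $\|\mathbf e_\mu\|_1\ge c\beta_\mu^4$ by \eqref{eq:gap}, and
\[
\dot V_\mu=\langle\nabla U_{\mu-1}(\bxi_{\mu+1})-\x_\mu,\dot\bxi_{\mu+1}\rangle+\langle\mathbf e_\mu,\dot\x_\mu\rangle .
\]
The first term vanishes for $\mu=m$, and is at most $C\Lambda^{m-\mu-1}$ otherwise. For $\mu<m$, the second term is $-\Lambda^{m-\mu}$ times
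\[
\begin{aligned}
&\langle\mathbf e_\mu,\nabla U_\mu(\bxi_\mu)-\nabla U_\mu(\bxi_{\mu+1})\rangle\\
&\quad+\langle\mathbf e_\mu,\nabla U_\mu(\y)-\nabla U_\mu(\bxi_\mu)\rangle\\
&\qquad\ge c\|\mathbf e_\mu\|_1^2-C\|\y-\bxi_\mu\|_2^{r_{\mu+1}},
\end{aligned}
\]
by items~\ref{it:gap} and~\ref{it:hol}. For $\mu=m$, item~\ref{it:sign} gives
\[
\langle\mathbf e_m,\dot\x_m\rangle=-\langle\bxi_m,\bm\chi\rangle\le-\sigma\|\mathbf e_m\|_1+3\|\y-\bxi_m\|_1 .
\]
By \eqref{eq:close}, in every case
\[
\Lambda^{\mu-m}\dot V_\mu\le-c\beta_\mu^8+C\beta_{\mu-1}^{h/8}+C/\Lambda .
\]
Choose $\beta_m$ so small that the first claim of the lemma holds. Then choose $\beta_{m-1},\ldots,\beta_{-1}$ in this order, with $\beta_{-1}\le\alpha/4$, and finally $\Lambda_2$, so that each positive term is at most $c\beta_\mu^8/3$. This proves the second claim. Since \eqref{eq:gap} used only the moment bound, homogeneity also gives $\Psi\le C\|\bpsi\|_3$.
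\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
Let $\Lambda_0:=\max\{\Lambda_1,\Lambda_2\}$. We first define the threshold. Let $\lambda_*\ge0$ be the unique solution of
\[
\lambda_*=\|(\bpsi-\lambda_*)_+\|_3 .
\]
The right-hand side is nonincreasing in $\lambda_*$ and $1$-Lipschitz in $\bpsi$. Hence $\lambda_*$ is a Lipschitz function of $\bpsi$, and $\lambda_*\le\|\bpsi\|_3\le2\lambda_*$. With the constant $\bar\lambda:=2\bar n/(\beta\kappa L)$, define
\begin{equation}\label{eq:V}
\begin{aligned}
\lambda&:=\max\{\lambda_*,\Psi,\bar\lambda\},\\
V&:=\tfrac14\lambda^4+\tfrac14\|(\bpsi-\lambda)_+\|_4^4 .
\end{aligned}
\end{equation}
Both are locally Lipschitz where $\lambda>0$, and
\begin{equation}\label{eq:Vsize}
c\|\brho\|_4^4\le V\le C\big(\|\brho\|_4^4+\bar\lambda^4\big).
\end{equation}
By construction, $\|\bpsi\|_3\le2\lambda$, $\Psi\le\lambda$ and $\|\tilde\n\|_\infty\le\beta\lambda$. Thus Lemma~\ref{lem:net} applies whenever $\lambda>0$.

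Consider the agents above the threshold. Let $\bm\tau:=(\W|\x_0|-B\|\x_0\|_1)_+$. The first claim of Lemma~\ref{lem:net} gives
\[
\nu_i\le2\beta\lambda+(B\|\x_0\|_1+\tau_i)/\phi\le\alpha\lambda+\tau_i/\phi .
\]
Hence, by Lemma~\ref{lem:agent},
\begin{equation}\label{eq:tail}
\dot\psi_i\le-c\psi_i^{1-h}+C\Lambda^m\psi_i^{-h}\tau_i\qquad\text{if }\psi_i\ge\lambda>0.
\end{equation}

Next consider the motion of the threshold. With $b:=\|(\bpsi-\lambda)_+\|_3^3$, we have almost everywhere
\[
\dot V=\langle(\bpsi-\lambda)_+^3\dot\bpsi\rangle+(\lambda^3-b)\dot\lambda .
\]
The factor $\lambda^3-b$ is nonnegative, and it vanishes if $\lambda=\lambda_*$. If $\lambda>\max\{\lambda_*,\bar\lambda\}$, then $\lambda=\Psi$ at all nearby times, and $\dot\lambda\le-c\lambda^{1-h}$ by Lemma~\ref{lem:net}. If $\lambda=\bar\lambda$, then $\lambda$ is at its minimum, so $\dot\lambda=0$. Set $p:=4-h$. In all three cases,
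\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V\le{}&-c\left[\langle(\bpsi-\lambda)_+^3\bpsi^{1-h}\rangle+(\lambda^3-b)\lambda^{1-h}\right]\\
&+C\Lambda^m\langle\bpsi^{p-1}\bm\tau\rangle+C\bar\lambda^p .
\end{aligned}
\end{equation}
Where $\psi_i\ge\lambda$, we have $2\psi_i^{1-h}\ge(\psi_i-\lambda)^{1-h}+\lambda^{1-h}$. The bracket is therefore at least
\[
\tfrac12\|(\bpsi-\lambda)_+\|_p^p+\tfrac12\lambda^p\ge2^{-p}\|\bpsi\|_p^p .
\]
Since $|\x_0|\le C\bpsi$, H\"older's inequality and Proposition~\ref{prop:tail} give $\langle\bpsi^{p-1}\bm\tau\rangle\le C\varepsilon^{1/2}\|\bpsi\|_p^p$ for $\varepsilon\le1$. Moreover, $\Lambda^m\varepsilon^{1/2}\le\varepsilon_0^{1/2}$. For sufficiently small $\varepsilon_0$, \eqref{eq:Vdot} thus gives
\begin{equation}\label{eq:diss}
\dot V\le-c\|\brho\|_p^p+C\bar\lambda^p .
\end{equation}

If $\bar n=0$, item 1 follows from \eqref{eq:Vsize}, \eqref{eq:diss} and Lemma~\ref{lem:settle} with $a=4$, and item 2 follows from item 1. If $\bar n>0$, integrating \eqref{eq:diss} shows that the limit superior of the time average of $\|\brho\|_p^p$ is at most $C\bar\lambda^p$. Since $|q_{\mu,i}|\le C_\Lambda L\varrho_i^{r_\mu}$ and $2r_\mu\le p$, Jensen's inequality gives item 2.

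Finally, let $\varepsilon=0$, so that $\bm\tau=\mathbf0$. Use instead the threshold $\lambda:=\max\{\|\bpsi\|_\infty,\Psi,\bar\lambda\}$, for which Lemma~\ref{lem:net} and \eqref{eq:tail} remain valid. They give $\dot\lambda\le-c\lambda^{1-h}$ while $\lambda>\bar\lambda$. Since $\lambda(0)\le\max\{C_\Lambda R,\bar\lambda\}$, we have $\|\bpsi\|_\infty\le\bar\lambda$ for all $t\ge C_\Lambda R^h$. This is item 3.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:low}}

Without spread weights, agents with large errors may interact mostly with one another, and \eqref{eq:agent} no longer suffices. For $m\le2$, however, all levels can be measured by energies of the same degree $1+h$.

\begin{IEEEproof}
We verify the hypotheses of Lemma~\ref{lem:settle} with $a=1+h$, so let $\gamma=0$.

\emph{Step 1: the last level.} Write $U:=U_{m-1}$ and
\[
H:=F_U(\x_0,\x_m)+U^*(\x_m),\qquad\g:=\nabla U(\x_0)-\x_m .
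\]
For $s>0$, the Fenchel--Young inequality and homogeneity give
\[
|\langle\x_0,\x_m\rangle|\le s^{1+h}U(\x_0)+s^{-(m+2)}U^*(\x_m).
\]
Taking $s^{m+2}=2/3$ shows that $H$ is comparable to $U(\x_0)+U^*(\x_m)$. Also, $U^*(\x_m)=hU(\bxi_m)$ by Euler's identity. Items~\ref{it:poi}, \ref{it:hol} and~\ref{it:inv} of Proposition~\ref{prop:ineq} then give
\begin{equation}\label{eq:Hsize}
cH\le\|\x_0\|_{1+h}^{1+h}+\|\x_m\|_{m+2}^{m+2}\le CH .
\end{equation}
Let $e:=\|\x_0-\bxi_m\|_1$. By item~\ref{it:sign},
\[
\begin{aligned}
\dot H&=\langle\g,\dot\x_0\rangle+\langle\x_0-2\bxi_m,\bm\chi\rangle\\
&\le\langle\g,\dot\x_0\rangle-\sigma\|\x_0\|_1+4e .
\end{aligned}
\]
Item~\ref{it:inv} with $p=1$ gives $e\le C(\|\x_0\|_1+e)^{1-h}\|\g\|_{m+1}$. By Young's inequality, there is a constant $C_1$ such that
\begin{equation}\label{eq:H}
\dot H\le\langle\g,\dot\x_0\rangle-\tfrac\sigma2\|\x_0\|_1+C_1\|\g\|_{m+1}^{m+1}.
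\end{equation}
If $m=1$, then $\dot\x_0=-\Lambda\g$ and $\|\x_1\|_2^2\le C(\|\g\|_2^2+\|\x_0\|_1)$. Hence $\dot H\le-c\|\brho\|_1$ for $\Lambda\ge C_1+1$, and we take $V=H$. In the remaining steps $m=2$, so that $\dot\x_1=-\Lambda\g$.

\emph{Step 2: the velocity of $\x_0$.} As for second-order systems with Hessian damping \cite{alvarez}, we add a kinetic energy. Define
\[
\begin{aligned}
K&:=\frac{\|\dot\x_0\|_2^2}{2\Lambda^3}=\frac\Lambda2\|\nabla U_0(\x_0)-\x_1\|_2^2,\\
J&:=\Lambda^{-1}\langle|D\x_0|^{-1/3}|D\dot\x_0|^2\rangle_{\W}.
\end{aligned}
\]
Edges with $D\x_0=0$ are omitted from $J$. For almost every $t$, $D\dot\x_0=0$ on those edges.

The functions $\x_0$ and $\x_1$ are continuously differentiable. With $\Delta_s\f(t):=(\f(t+s)-\f(t))/s$,
\[
\frac{\mathrm d}{\mathrm dt}\frac{\|\Delta_s\x_0\|_2^2}{2\Lambda^2}
=\langle\Delta_s\x_0,\Delta_s\x_1\rangle-\langle\Delta_s\x_0,\Delta_s\nabla U_0(\x_0)\rangle .
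\]
The last pairing is a weighted sum of nonnegative edge terms. Where $D\x_0\ne0$, they converge to $\frac23|D\x_0|^{-1/3}|D\dot\x_0|^2$ as $s\to0$. Integration and Fatou's lemma give
\begin{equation}\label{eq:K}
K(t_2)-K(t_1)\le-\int_{t_1}^{t_2}\big(\tfrac23J+\langle\g,\dot\x_0\rangle\big)\mathrm dt .
\end{equation}
This cancels the first term of \eqref{eq:H}.

Set $Z:=J+\|\x_0\|_1+\|\g\|_3^3$ and
\[
\begin{aligned}
a_i&:=\sum_jw_{ij}|x_{0,i}-x_{0,j}|+|x_{1,i}|^{3/2}+|x_{2,i}|^3,\\
b_i&:=\sum_jw_{ij}|\dot x_{0,i}-\dot x_{0,j}|.
\end{aligned}
\]
By H\"older's inequality, $\|D\dot\x_0\|_{3/2,\W}\le(\Lambda J)^{1/2}\|D\x_0\|_{1,\W}^{1/6}$ almost everywhere. Jensen's inequality and item~\ref{it:poi} give the first of the bounds
\begin{equation}\label{eq:Z}
\begin{aligned}
\|\mathbf b\|_{3/2}+\|\dot\x_0\|_{3/2}&\le C\Lambda^{1/2}Z^{2/3},\\
\|\mathbf a\|_1+\|\brho\|_1&\le CZ .
\end{aligned}
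\end{equation}
The second follows from the first and item~\ref{it:hol}, since $\x_1=\nabla U_0(\x_0)+\Lambda^{-2}\dot\x_0$ and $\x_2=\nabla U_1(\x_0)-\g$.

\emph{Step 3: a cross term.} It remains to dissipate $\|\g\|_3^3$. We smooth $\g$ at a scale chosen separately for each agent. For $\ell>0$, let $\Theta(s,\ell):=s(|s|+\ell)^{-2/3}$. Then $|\Theta(s,\ell)-\sg{s}{1/3}|\le\ell^{1/3}$, and both partial derivatives of $\Theta$ are at most $\ell^{-2/3}$ in modulus. Define
\[
\begin{aligned}
\tilde g_i&:=\sum_jw_{ij}\Theta(x_{0,i}-x_{0,j},\Lambda^{-1/2}a_i)-x_{2,i},\\
G_i&:=\Lambda^{-1}x_{1,i}\sg{\tilde g_i}{2},
\end{aligned}
\]
with $\tilde g_i:=0$ if $a_i=0$. We have $|g_i|,|\tilde g_i|\le2a_i^{1/3}$ and $|\tilde g_i-g_i|\le\Lambda^{-1/6}a_i^{1/3}$. Also, $|\dot a_i|\le b_i+9\Lambda a_i^{2/3}$. Hence, where $a_i>0$,
\[
\begin{aligned}
|\dot{\tilde g}_i|&\le\Lambda^{1/3}a_i^{-2/3}\big(b_i+\Lambda^{-1/2}|\dot a_i|\big)+2\\
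&\le2\Lambda^{1/3}a_i^{-2/3}b_i+11\Lambda^{5/6}.
\end{aligned}
\]
Using $|x_{1,i}\tilde g_i|\le2a_i$, we get
\[
\begin{aligned}
\dot G_i&=-g_i\sg{\tilde g_i}{2}+2\Lambda^{-1}x_{1,i}|\tilde g_i|\dot{\tilde g}_i\\
&\le-|g_i|^3+C\Lambda^{-1/6}a_i+C\Lambda^{-2/3}a_i^{1/3}b_i .
\end{aligned}
\]
The same estimates give $|\dot G_i|\le C(a_i+a_i^{1/3}b_i)$. Since $G_i$ is continuous and vanishes where $a_i=0$, it is locally Lipschitz in time, and the bound on $\dot G_i$ holds almost everywhere. Let $G$ be the average of the $G_i$. By \eqref{eq:Z} and $\langle\mathbf a^{1/3}\mathbf b\rangle\le\|\mathbf a\|_1^{1/3}\|\mathbf b\|_{3/2}$,
\begin{equation}\label{eq:G}
\dot G\le-\|\g\|_3^3+C\Lambda^{-1/6}Z .
\end{equation}

\emph{Step 4: conclusion.} Let $V:=H+K+(C_1+1)G$. For sufficiently large $\Lambda$, \eqref{eq:H}--\eqref{eq:G} give
\[
V(t_2)-V(t_1)\le-c\int_{t_1}^{t_2}Z\,\mathrm dt\le-c\int_{t_1}^{t_2}\|\brho\|_1\,\mathrm dt .
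\]
By item~\ref{it:hol}, $\|\nabla U_0(\x_0)\|_2^2\le C\|\x_0\|_{4/3}^{4/3}$. With \eqref{eq:Hsize}, this shows that
\[
c\|\brho\|_{4/3}^{4/3}\le H+K\le C\Lambda\|\brho\|_{4/3}^{4/3}.
\]
Finally, $|G|\le4\Lambda^{-1}\|\mathbf a\|_{4/3}^{4/3}\le C\Lambda^{-1}\|\brho\|_{4/3}^{4/3}$. Hence $V$ satisfies the hypotheses of Lemma~\ref{lem:settle} for all sufficiently large $\Lambda$.
\end{IEEEproof}

\section{Conclusions}

The gains of EDCHO and REDCHO need not grow with the number of agents. Under a per-agent signal bound and bounded weighted degrees, a lower bound on the Cheeger constant is necessary for common gains. It is sufficient for $m\le2$, and it is sufficient at every order when the weights are spread enough. The proof for arbitrary order combines the Fenchel--Young gaps of \cite{ahc} with a scalar Lyapunov function through the moving threshold \eqref{eq:V}.

Two questions remain open. We do not know whether the one-hop protocol with $m\ge3$ admits common gains on every expander family, for instance on random cubic graphs. Also, we have not computed $\Lambda_0$, the degree $\Delta_0$ or the number of hops. The values implicit in the proofs are very conservative, and practical tuning rules would need sharper estimates.

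\appendices
\section{Auxiliary results}\label{app:aux}

The following inequalities are uniform in $N$. The passage from $p=1$ to general $p$ follows Matou\v{s}ek's extrapolation argument \cite{matousek}. Item~\ref{it:inv} combines it with a power test function, as is usual in elliptic regularity theory.

\begin{proposition}\label{prop:ineq}
Let $\phi(\W)\ge\phi>0$, $1\le p<\infty$ and $\x,\y\in\X$. Let $U=U_\mu$ and $r=r_{\mu+1}$, with $-1\le\mu<m$. The following hold with constants depending only on $m,\phi,p$.
\begin{enumerate}
\item\label{it:poi} $c\|\x\|_p\le\|D\x\|_{p,\W}\le2\|\x\|_p$.
\item\label{it:hol} $\|\nabla U(\x)-\nabla U(\y)\|_{p/r}\le4\|\x-\y\|_p^r$.
\item\label{it:gap} If $M>0$ and $\|\x\|_1,\|\y\|_1\le M$, then
\[
\begin{aligned}
cM^{r-1}\|\x-\y\|_1^2&\le F_U(\x,\nabla U(\y))\\
&\le\langle\nabla U(\x)-\nabla U(\y),\x-\y\rangle .
\end{aligned}
\]
\item\label{it:inv} With $M:=\|\x\|_p+\|\y\|_p$,
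\[
\|\x-\y\|_p\le CM^{1-r}\|\nabla U(\x)-\nabla U(\y)\|_{p/r}.
\]
\item\label{it:sign} Let $\sigma:=(\phi-1/k_m)/2>0$. Every $\bm\chi\in\mathcal S(\y)-\mathcal D/k_m$ satisfies $\|\bm\chi\|_\infty\le2$ and $\langle\y,\bm\chi\rangle\ge\sigma\|\y\|_1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Items~\ref{it:hol}--\ref{it:inv} are immediate for $\mu=-1$, so let $\mu\ge0$. We use three elementary facts. First, if zero is a median of $\f$, integration over the level sets of $\f$ gives
\begin{equation}\label{eq:cheeger}
\phi\|\f\|_1\le\|D\f\|_{1,\W}.
\end{equation}
Second, $\|\x\|_p\le2\|\x-t\mathbf1\|_p$ for $\x\in\X$ and $t\in\R$, because $|t|\le\|\x-t\mathbf1\|_p$. Third, for $s>0$ and $a\ne b$,
\begin{equation}\label{eq:power}
c_s\le\frac{\sg{a}{s}-\sg{b}{s}}{(a-b)\max\{|a|,|b|\}^{s-1}}\le C_s .
\end{equation}
Indeed, one may take $a=1$ and $b\in[-1,1)$. The quotient is then continuous and positive, and it tends to $s$ as $b\to1$.

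Let $\f$ have median zero, and set $F_{ij}:=\max\{|f_i|,|f_j|\}$. Then $\|F\|_{p,\W}\le\|\f\|_p$. Applying \eqref{eq:cheeger} to $\sg{\f}{p}$ gives
\begin{equation}\label{eq:extra}
\phi\|\f\|_p^p\le p\langle F^{p-1}|D\f|\rangle_{\W}.
\end{equation}
H\"older's inequality and the second fact give the lower bound in item~\ref{it:poi}. Convexity gives $\|D\x\|_{p,\W}^p\le2^{p-1}\|\x\|_p^p$, and hence the upper bound. Item~\ref{it:hol} follows from this estimate, from $|\sg{a}{r}-\sg{b}{r}|\le2|a-b|^r$, and from Jensen's inequality in each row of $\W$.

For the next two items, let $\f$ be $\x-\y$ minus one of its medians, and let $Y:=\max\{|D\x|,|D\y|\}$. Restrict all edge sums to the edges with $D\f\ne0$, on which $Y$ and $F$ are positive. Write $\g:=\nabla U(\x)-\nabla U(\y)$. By \eqref{eq:power} and the Cauchy--Schwarz inequality,
\[
\langle\g,\x-\y\rangle\ge c\langle Y^{r-1}|D\f|^2\rangle_{\W}\ge c\frac{\|D\f\|_{1,\W}^2}{\langle Y^{1-r}\rangle_{\W}} .
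\]
Under the hypothesis of item~\ref{it:gap}, this is at least $cM^{r-1}\|\x-\y\|_1^2$. Apply this bound along the segment in
\[
F_U(\x,\nabla U(\y))=\int_0^1\langle\nabla U(\y_t)-\nabla U(\y),\x-\y\rangle\,\mathrm dt,
\]
where $\y_t:=\y+t(\x-\y)$. This gives the lower bound in item~\ref{it:gap}. The upper bound holds because the integrand is nondecreasing.

For item~\ref{it:inv}, pair $\g$ with $\sg{\f}{p-r}$. By \eqref{eq:power} and H\"older's inequality,
\[
\begin{aligned}
c\langle Y^{r-1}F^{p-r-1}|D\f|^2\rangle_{\W}&\le\langle\g,\sg{\f}{p-r}\rangle\le\|\g\|_{p/r}\|\f\|_p^{p-r},\\
\langle Y^{1-r}F^{p+r-1}\rangle_{\W}&\le CM^{1-r}\|\f\|_p^{p+r-1}.
\end{aligned}
\]
The product of these two edge averages is at least $\langle F^{p-1}|D\f|\rangle_{\W}^2$. With \eqref{eq:extra}, we obtain
\[
\|\f\|_p^{2p}\le CM^{1-r}\|\g\|_{p/r}\|\f\|_p^{2p-1}.
\]
Since $\|\x-\y\|_p\le2\|\f\|_p$, item~\ref{it:inv} follows.

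For item~\ref{it:sign}, the bound on $\|\bm\chi\|_\infty$ holds because $1/k_m<\phi\le1$. Let $t$ be a median of $\y$. For $\mathbf s\in\mathcal S(\y)$, \eqref{eq:cheeger} gives $\langle\y,\mathbf s\rangle=\|D\y\|_{1,\W}\ge\phi\|\y-t\mathbf1\|_1$. For $\mathbf d\in\mathcal D$, we have $\langle\y,\mathbf d\rangle=\langle\y-t\mathbf1,\mathbf d\rangle\le\|\y-t\mathbf1\|_1$. The second fact completes the proof.
\end{IEEEproof}

The next estimate is the only place where spread weights are used. Its proof is the truncation argument of the Marcinkiewicz interpolation theorem.

\begin{proposition}\label{prop:tail}
Let $\W$ be $(B,\varepsilon)$-spread, $p>2$ and $\f\ge\mathbf0$. Then $\bm\tau:=(\W\f-B\langle\f\rangle)_+$ satisfies
\[
\|\bm\tau\|_p^p\le\frac{p\,2^p}{p-2}\,\varepsilon^2\|\f\|_p^p .
\]
\end{proposition}

\begin{IEEEproof}
For $t>0$, let $\f^t$ keep the components of $\f$ that exceed $t$ and set the others to zero. Then $\W\f\le t+B\langle\f^t\rangle+\mathbf E\f^t$, so $\bm\tau\le t+|\mathbf E\f^t|$. By Chebyshev's inequality, the fraction of agents with $\tau_i>2t$ is at most $\varepsilon^2t^{-2}\|\f^t\|_2^2$. Multiply by $p\,2^pt^{p-1}$ and integrate over $t>0$.
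\end{IEEEproof}

\section{Proof of the application corollaries}\label{app:cor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\phi=1/4$, $B=1$, $k_m=5$ and $\Lambda=\Lambda_0$, and set $\varepsilon_m:=\min\{1/2,\varepsilon_0\Lambda_0^{-2m}\}$. Let $\mathbf P$ be a symmetric stochastic matrix whose spectral norm on $\X$ is at most $\varepsilon_m$. Its off-diagonal part is a $(1,\varepsilon_m)$-spread coupling, with $\mathbf E=\mathbf P-\mathbf1\mathbf1^\top/N$. For $|I|\le N/2$,
\[
\sum_{i\in I,\,j\notin I}p_{ij}\ge(1-\varepsilon_m)\frac{|I|(N-|I|)}N\ge\frac{|I|}4 .
\]
Hence the theorem applies to all these couplings with the same gains. Corollary~\ref{cor:reg} follows with $\Delta_0=9/\varepsilon_m^2$.

For Corollary~\ref{cor:dense}, the coupling is $(1,0)$-spread. Its Cheeger constant is at least $a/2$, because $e(I)\ge\lambda_2|I|(N-|I|)/N$. Theorem~\ref{thm:main} applies with any $k_m>2/a$.

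For Corollary~\ref{cor:iff}, consider first an expander family. The discrete Cheeger inequality \cite{mohar} gives $\lambda_2\ge\iota^2/(2\Delta)$. If $\mathbf L$ is the graph Laplacian, then $\mathbf P:=(\mathbf I-\mathbf L/(2\Delta))^\ell$ is symmetric and stochastic, and its spectral norm on $\X$ is at most $(1-\iota^2/(4\Delta^2))^\ell$. This is at most $\varepsilon_m$ for some $\ell$ depending only on $m,\iota,\Delta$. The off-diagonal parts of these matrices are therefore $\ell$-hop couplings that admit common gains. If $m\le2$, Theorem~\ref{thm:low} applies directly to the one-hop couplings, with $\phi=\iota/\Delta$.

Conversely, suppose that $\ell$-hop couplings admit common gains, and let $0<|I|\le N/2$. An agent of $I$ that is coupled to an agent outside $I$ lies within distance $\ell-1$ of the inner endpoint of an edge leaving $I$. There are at most $\ell\Delta^{\ell-1}e(I)$ such agents, and each has weighted degree at most one. Proposition~\ref{prop:nec} gives $|I|/k_m<\ell\Delta^{\ell-1}e(I)$, so the family is an expander family.
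\end{IEEEproof}

\end{document}
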